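# The Limits of Leave-One-Out Kernel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers predict by a weighted vote of the training labels, and the kernel is commonly chosen by minimizing the leave-one-out error. The choice is safe if no candidate is likely to look much better than it is. The classical distribution-free bound on this probability has order $n^{-1/2}$ for a sample of size $n$, with a constant that depends on the kernel. We show that the true worst-case order is $n^{-7/2+o(1)}$. The upper bound holds for every nonnegative kernel on every input space. The lower bound holds already for the Gaussian kernel, so no dimension-free exponential inequality exists. As a consequence, leave-one-out selection among any $n^{7/2-\gamma}$ kernels competes with the best candidate. Among $O(n^{7/2})$ kernels, it can return a classifier with error $99\%$ when another candidate has error $O(1/n)$. The proof shows that an optimistic estimate forces a random walk with steps in convex position to concentrate. It then bounds this concentration by counting the extreme rays of lattice cones.

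## 1 Introduction

Many classifiers let the training points vote with nonnegative weights. Examples include Parzen window and Nadaraya–Watson rules, attention over a fixed embedding, and PageRank voting on a graph. Their accuracy depends on a bandwidth, a set of features or a propagation depth. These are often selected by leave-one-out cross-validation, which is cheap for a vote and withholds no data from the final classifier.

Selection fails when some candidate has a small estimated error and a large true error. For a hold-out set of size proportional to $n$, this event is exponentially unlikely for each candidate, so exponentially many candidates can be compared. The $n$ leave-one-out predictions, however, are strongly dependent, and one training point may change all of them.

For kernel rules, the standard guarantee goes back to Devroye and Wagner [1]. The mean squared error of the estimate is $O(n^{-1/2})$, with a constant depending on the kernel, and this order cannot be improved. Through Chebyshev's inequality, the bound justifies selection among only $o(\sqrt n)$ candidates. It leaves open how likely an *optimistic* estimate really is, and hence how many kernels leave-one-out can compare.

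We answer both questions up to a factor $n^{o(1)}$, through three results. First, for every nonnegative kernel and every distribution, the estimate is optimistic by more than $n^{-c}$ with probability at most $n^{-7/2+\gamma}$. Here $\gamma>0$ is arbitrary and $c>0$ depends only on $\gamma$. This gives an oracle inequality without assumptions on dimension, smoothness or margin. Second, we prove the sharp inequality behind this bound, which concerns weighted votes on the Boolean cube and has exponent $4$. Third, we construct a feature selection problem for the Gaussian kernel in which leave-one-out fails with $O(n^{7/2})$ candidates. The main text explains the ideas, and the Appendix contains the proofs.

## 2 Related Works

**Leave-one-out estimates.** Rogers and Wagner [2] bounded the mean squared error for local rules. Kernel rules were treated in [1] and [3, Chapter 24]. Nachum, Urbanke and Weinberger [4] recently gave a detailed analysis of the mean squared error of cross-validation, including the unweighted majority vote. Exponential inequalities are available for the $k$-nearest neighbor rule, with constants that grow with $k$ and the dimension [3, 5]. They are also available for uniformly stable algorithms [6], but a vote is not uniformly stable under the 0–1 loss. Selection guarantees are known for the squared loss in regression [7, 8]. We know of no earlier tail bound for the 0–1 loss that holds uniformly over nonnegative kernels.

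**Littlewood–Offord theory and convex position.** We use the inverse theorem of Nguyen and Vu [9], a variant of Halász's inequality [10], and a dissociation argument of Tao and Vu [11]. Our geometric lemma is a conic version of Andrews' bound on the vertices of a lattice polytope [12], proved by the cap method of Bárány and Larman [13, 14]. Grebennikov and Kwan [15] also combine the inverse theorem with lattice point counting. In their problem the target of the random sum is in convex position, whereas in ours the steps are. The principle that a typical coordinate of a high-entropy string is hard to predict appears, for predictors that read few coordinates, in the work of Meir and Wigderson [16].

## 3 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. We set $\operatorname{sgn}(t)=1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ otherwise. The vector $\sigma$ is uniform on $\{-1,1\}^N$. The small-ball probability of $\phi_1,\dots,\phi_N\in\mathbb R^d$ is
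$$\beta(\phi)=\sup_{y\in\mathbb R^d}\mathbb P\Big(\Big\|\sum_j\sigma_j\phi_j-y\Big\|_\infty\le1\Big).$$

**Kernel rules.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times[M]$, where $\mathcal X$ is any measurable space. A *kernel* is any measurable function $K:\mathcal X^2\to[0,\infty)$. It need not be bounded, symmetric or positive definite. At a query $x$, the kernel rule predicts the label $y$ that maximizes
$$\sum_{j:\,Y_j=y}K(x,X_j),$$
with ties going to the smallest label.

The *risk* $L_n(K)$ is the error probability on a fresh example, conditional on the sample. The *leave-one-out error* $\hat L_n(K)$ is the fraction of indices $i$ at which the rule trained without $(X_i,Y_i)$ misclassifies $X_i$. In particular, $\mathbb E\hat L_n(K)=\mathbb EL_{n-1}(K)$.

## 4 Leave-One-Out Kernel Selection

### 4.1 The probability of an optimistic estimate

Our main result bounds the amount by which the risk can exceed its estimate.

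**Theorem 4.1.** *For every $\gamma>0$ there are $c=c(\gamma)>0$ and $n_0=n_0(\gamma,M)$ such that, for $n\ge n_0$, every kernel and every distribution satisfy*
$$\mathbb P\big(L_n(K)>\hat L_n(K)+n^{-c}\big)\le n^{-7/2+\gamma}.$$

The constants depend on neither the kernel nor the input space. A union bound therefore yields a guarantee for selection.

**Corollary 4.2.** *For every $\gamma>0$ there are $c>0$ and $n_0(\gamma,M)$ with the following property. Let $n\ge n_0$, let $\mathcal K$ be a family of at most $n^{7/2-\gamma}$ kernels, and let $\hat K$ be any minimizer of $\hat L_n$ over $\mathcal K$. Then, for every distribution,*
$$\mathbb EL_n(\hat K)\le\min_{K\in\mathcal K}\mathbb EL_{n-1}(K)+n^{-c}.$$

### 4.2 Weighted votes on the cube

After symmetrization, a random sign records whether each point is used for training or for testing. The estimate is optimistic when the votes of the other points predict this sign. The next theorem shows that nonnegative votes rarely do so.

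**Theorem 4.3.** *For every $\gamma>0$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $a_1,\dots,a_N$ be the rows of an $N\times N$ nonnegative matrix with zero diagonal. Then, for all $\theta\in\mathbb R^N$ and $S\subseteq[N]$,*
$$\mathbb P\Big(\sum_{i\in S}\sigma_i\operatorname{sgn}(\langle a_i,\sigma\rangle-\theta_i)>N^{1-c}\Big)\le N^{-4+\gamma}.$$

Conditioning on equal training and test sizes costs a factor of order $\sqrt n$, which turns the exponent $4$ into $7/2$.

The exponent $4$ is optimal. Take distinct points $x_1,\dots,x_N$ of the grid $[\lceil\sqrt N\rceil]^2$, and let $a_{ij}=\|x_i-x_j\|^2-\frac12>0$ for $i\ne j$. Then
$$\langle a_i,\sigma\rangle=\sum_{j=1}^N\Big(\|x_i-x_j\|^2-\frac12\Big)\sigma_j+\frac{\sigma_i}2 .$$
The sum on the right is determined by $\sum_j\sigma_j(1,x_j,\|x_j\|^2)\in\mathbb Z^4$. The coordinates of this vector have standard deviations $O(N^{1/2})$, $O(N)$, $O(N)$ and $O(N^{3/2})$, so some value has probability $\Omega(N^{-4})$. Choose the thresholds to cancel the sum at that value. Whenever it occurs, every vote predicts its sign correctly.

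The proof of Theorem 4.3 shows that every bad instance resembles this example. Condition on the bad event, and scale each row so that its score is near zero with noticeable probability. Too many independent scores cannot be near zero together. Hence many rows are close to rows of a matrix $\langle\psi_i,\phi_j\rangle$ of constant rank. The remainder is too diffuse to predict $\sigma_i$, except through its diagonal entry, and this forces $\langle\psi_i,\phi_i\rangle<0$.

The other entries are almost nonnegative, so many $\phi_i$ are nearly extreme rays of one cone. The inverse Littlewood–Offord theorem places them in a lattice box of some rank $s$. A box containing $N$ extreme rays has about $N^{s/(s-2)}$ points or more, and the random walk spreads over a further factor $N^{s/2}$. The resulting exponent is
$$\frac s2+\frac s{s-2}=4+\frac{(s-4)^2}{2(s-2)}\ge4\qquad(s\ge3).\tag{1}$$

### 4.3 Failure at $n^{7/2}$ candidates

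The grid example can be realized by the Gaussian kernel $K(x,x')=e^{-\|x-x'\|^2}$. The fixed sample size supplies one of its four linear constraints for free.

**Theorem 4.4.** *Let $M=2$ and $\zeta\in(0,1)$. There are $c,C>0$ such that the following hold for all large $n$.*

*(i) For some distribution on a Euclidean space, the Gaussian kernel satisfies*
$$\mathbb P\big(\hat L_n(K)=0\ \text{ and }\ L_n(K)\ge1-\zeta\big)\ge cn^{-7/2}.$$

*(ii) There are a distribution and a family of at most $Cn^{7/2}$ Gaussian kernels, each acting on a subset of the coordinates, with two properties. Some candidate has $\mathbb EL_{n-1}(K)\le3/n$. With probability at least $1/8$, every minimizer of $\hat L_n$ has risk at least $1-\zeta$.*

Theorems 4.1 and 4.4 together show that, for each fixed $\epsilon\in(0,1)$,
$$\sup\ \mathbb P\big(L_n(K)-\hat L_n(K)>\epsilon\big)=n^{-7/2+o(1)},$$
where the supremum is over input spaces, kernels and distributions. Part (ii) shows that the exponent in Corollary 4.2 is also optimal.

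## 5 Practical Aspects of Kernel Selection

**Data-dependent bandwidths.** Suppose each candidate is determined by at most three training examples and is held fixed during deletion. Bandwidths of the form $\|X_i-X_j\|$ are an example. The proof of Theorem 4.1 conditions on a pool of $2n$ examples, so it allows a union bound over the $(2n)^3$ triples of the pool. All these candidates then satisfy $L_n\le\hat L_n+n^{-c}$ simultaneously, with probability $1-O(n^{-1/2+\gamma})$.

**Propagation on graphs.** The kernel may be any nonnegative propagation matrix of a fixed graph, such as personalized PageRank or a power of the random walk matrix. Suppose the graph has at least $2n$ vertices and the training set is a uniformly random $n$-subset. Theorem 4.1 then holds with $L_n$ equal to the error on the remaining vertices. Its proof uses only exchangeability and Hoeffding's inequality, and both remain valid without replacement. No degree bound is needed.

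**Pessimism and signed weights.** Both restrictions in Theorem 4.1 are necessary. Put mass $1-1/n$ on a point $x$ with one label, and mass $1/n$ on a point $o$ with another. Set $K(x,x)=1$ and $K(x,o)=n-\frac32$. With probability at least $1/e$, the point $o$ is sampled exactly once. The full rule is then right at $x$, while every deleted copy of $x$ is misclassified. So the estimate can be grossly pessimistic with constant probability. Negating both weights makes it grossly optimistic on the same event.

## 6 Conclusion

We determined the worst-case probability that leave-one-out underestimates the risk of a kernel classifier, up to a factor $n^{o(1)}$. It is far smaller than the classical variance bound suggests, but it is only polynomially small. The number of arbitrary kernels that leave-one-out can safely compare is $n^{7/2+o(1)}$.

## Appendix

### A.1 Limitations and open directions

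Our bounds differ by a factor $n^{o(1)}$, and we do not compute $c(\gamma)$. The lower bound uses high dimension and very unbalanced classes. A fixed kernel shape in fixed dimension may admit a smaller tail. The upper bound does not cover a continuum of bandwidths, or weights that depend on ranks within the sample.

### A.2 Results used in the proofs

Besides the inequalities of Hoeffding and McDiarmid, we use the following facts.

**Esseen's inequality.** For $\phi_1,\dots,\phi_N\in\mathbb R^r$,
$$\beta(\phi)\le C_r\int_{[-1,1]^r}\prod_j|\cos\langle\xi,\phi_j\rangle|\,d\xi.$$

**The inverse theorem [9, Theorem 2.5].** Fix $C$. Suppose the random signed sum of $v_1,\dots,v_n\in\mathbb Z^d$ takes some value with probability $p\ge n^{-C}$, and let $\sqrt n\le n'\le n$. Then there are $r=O_C(1)$, a box $\mathcal B=\mathbb Z^r\cap\prod_l[-L_l,L_l]$ with integers $L_l\ge1$, and a linear map $G:\mathbb R^r\to\mathbb R^d$ such that
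$$|\mathcal B|=O_C\big(p^{-1}(n')^{-r/2}\big)$$
and all but at most $n'$ of the $v_j$ lie in $G\mathcal B$.

To obtain this vector form from the integer form, apply the latter to $\langle(1,H,\dots,H^{d-1}),v_j\rangle$. The linear relations among the resulting box coordinates $x_j$ are spanned by integer relations whose coefficients are bounded independently of $H$. For large $H$ they also hold among the $v_j$, so $x_j\mapsto v_j$ extends linearly.

**The cap bound [13].** A cap of a convex body is its intersection with a halfspace. In a convex body of volume one in $\mathbb R^m$, the union of all caps of volume at most $t$ has volume at most $C_mt^{2/(m+1)}$.

**Maximal bases.** From a finite spanning set, choose a basis with the largest absolute determinant. By Cramer's rule, every vector of the set has coordinates in $[-1,1]$ in this basis.

### A.3 Proof of Theorem 4.1 and Corollary 4.2

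Draw a pool of $N=2n$ i.i.d. examples and independent signs $\sigma$. Let $f_i=1$ if the rule trained on $\{j\ne i:\sigma_j=1\}$ classifies example $i$ correctly, and let $f_i=-1$ otherwise.

Fix a label $y$ and put $S=\{i:Y_i=y\}$. Condition on the pool and on the signs outside $S$. For $i\in S$, the value $f_i$ is a nondecreasing function of
$$\sum_{j\in S\setminus\{i\}}K(X_i,X_j)\frac{1+\sigma_j}2 .$$
This sum takes finitely many values. Hence $f_i=\operatorname{sgn}(\langle a_i,\sigma\rangle-\theta_i)$ for some $\theta_i$ and some $a_i\ge0$ supported on $S\setminus\{i\}$.

Apply Theorem 4.3 with $\gamma/2$, padding with zero rows and dummy signs outside $S$. Call its constant $c_0$. Summing over the labels gives
$$\mathbb P\Big(\sum_i\sigma_if_i>MN^{1-c_0}\Big)\le MN^{-4+\gamma/2}.$$

The event $\sum_i\sigma_i=0$ has probability at least $1/(2\sqrt n)$. Given this event, the positive indices form an i.i.d. training sample and the negative indices form an independent test sample. If $L'$ denotes the test error, then
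$$\sum_i\sigma_if_i=n(1-2\hat L_n)-n(1-2L')=N(L'-\hat L_n).$$
Hoeffding's inequality gives $\mathbb P(L_n>L'+n^{-1/4})\le e^{-2\sqrt n}$. Therefore
$$\mathbb P\big(L_n>\hat L_n+MN^{-c_0}+n^{-1/4}\big)\le2M\sqrt n\,N^{-4+\gamma/2}+e^{-2\sqrt n}.$$
Theorem 4.1 follows with $c=\frac12\min(c_0,\frac14)$.

For the corollary, apply the theorem with $\gamma/2$ to every candidate. A union bound gives
$$\mathbb EL_n(\hat K)\le\mathbb E\min_K\hat L_n(K)+n^{-c}+n^{-\gamma/2}.$$
The first term is at most $\min_K\mathbb EL_{n-1}(K)$. Decreasing $c$ finishes the proof. ∎

### A.4 Proof of Theorem 4.3

Here and in Sections A.6, A.7 and A.10, we work along a sequence of instances with $N\to\infty$. All claims are for large $N$. The parameters $\eta$ and $d$ are fixed, and implicit constants may depend on them. The number $\epsilon\in(0,1]$ satisfies $\epsilon=N^{-o(1)}$.

The proof rests on two propositions.

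**Proposition A.1.** *In the setting of Theorem 4.3, suppose that*
$$\rho:=\mathbb P\Big(\sum_{i\in S}\sigma_i\operatorname{sgn}(\langle a_i,\sigma\rangle-\theta_i)>\epsilon N\Big)\ge N^{-4}.$$
*Fix $\eta\in(0,\frac1{10})$ and let $d=\lceil5/\eta\rceil$. There are $\phi_1,\dots,\phi_N\in\mathbb R^d$ with $\beta(\phi)\ge\rho N^{-o(1)}$, a set $I\subseteq[N]$, and vectors $\psi_i\in[-1,1]^d$ for $i\in I$, such that:*

*(a) $|I|\ge N^{1-o(1)}$;*

*(b) for each $i\in I$, all but at most $N^{4\eta}$ indices $j$ satisfy $\langle\psi_i,\phi_j\rangle\ge-N^{-\eta}$;*

*(c) $\langle\psi_i,\phi_i\rangle\le-\epsilon/8$ for each $i\in I$.*

**Proposition A.2.** *If $\phi_j\in\mathbb R^d$ and $\psi_i\in[-1,1]^d$ satisfy (a)–(c), then $\beta(\phi)\le N^{-4+12\eta+o(1)}$.*

Suppose Theorem 4.3 fails for some $\gamma$, which we may take below $1$. Then for every integer $k$ it has a counterexample with $c=1/k$ and $N\ge k$. Along this sequence, $\epsilon=N^{-1/k}=N^{-o(1)}$ and $\rho>N^{-4+\gamma}$. The two propositions with $\eta=\gamma/13$ give $\rho\le N^{-4+12\gamma/13+o(1)}$, a contradiction. ∎

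### A.5 Proof of Theorem 4.4

**The distribution.** Call the labels $+$ and $-$. Let $m=\lceil\sqrt{n/\zeta}\rceil$ and $\Gamma=\{-m,\dots,m\}^2$, so that $|\Gamma|\ge4n/\zeta$. Two additional points $o_1,o_2$ each have mass $1/n$ and label $-$. The remaining mass is uniform on $\Gamma$ and has label $+$.

Let $\mathcal A$ be the event that each of $o_1,o_2$ is sampled exactly once. Then $\mathbb P(\mathcal A)\to e^{-2}$. We condition on $\mathcal A$, so that there are $\nu=n-2$ independent uniform grid points $X_j$. Put
$$S_1=\sum_jX_j,\qquad S_2=\sum_j\|X_j\|^2 .$$
By Chebyshev's inequality, with probability at least $2/3$,
$$\|S_1\|_\infty\le3m\sqrt n\quad\text{and}\quad|S_2-\mathbb ES_2|\le3m^2\sqrt n .$$
This region contains $O_\zeta(n^{7/2})$ integer points. One of them, $(\mu_1,\mu_2)$, therefore has probability $\pi=\Omega_\zeta(n^{-7/2})$. Put $\bar x=\mu_1/\nu$. For large $n$ we have $\|\bar x\|=O_\zeta(1)$ and $\mu_2\ge\nu m^2/2$.

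**The weights.** Define
$$\theta(x)=\nu\big(\|x\|^2-\tfrac12\big)-2\langle x,\mu_1\rangle+\mu_2+\tfrac14,\qquad h(x)=S_2-\mu_2-2\langle x,S_1-\mu_1\rangle .$$
Completing the square shows that $\theta>0$. Direct expansion gives $\sum_j\theta(X_j)=\Theta+\nu h(\bar x)$ for a constant $\Theta$. We have $\Theta>0$, because $h\equiv0$ for some sample.

Define positive symmetric weights on pairs of distinct points by
$$W(x,x')=\|x-x'\|^2-\tfrac12,\qquad W(x,o_a)=\tfrac12\theta(x),\qquad W(o_1,o_2)=\tfrac12\Theta+\tfrac14,$$
where $x,x'\in\Gamma$.

These weights come from a Gaussian kernel. For small $\kappa>0$, the matrix with diagonal entries $\frac12\log(1/\kappa)$ and off-diagonal entries $\frac12\log W$ is positive definite. It is thus the Gram matrix of vectors $F(u)$, $u\in\Gamma\cup\{o_1,o_2\}$. They satisfy
$$e^{-\|F(u)-F(u')\|^2}=\kappa W(u,u')\qquad(u\ne u').$$
We use $F(u)$ as the input. We also take $\kappa$ so small that any grid point with a copy in the training set is classified $+$.

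**Proof of (i).** Call the positive vote minus the negative vote, divided by $\kappa$, the score. The remaining queries have the following scores.

| Query | Score |
|---|---|
| An unsampled $x\in\Gamma$ | $h(x)-\frac14$ |
| A point $x\in\Gamma$ sampled once, after its deletion | $h(x)+\frac14$ |
| The point $o_a$, after its deletion | $\frac12\nu h(\bar x)-\frac14$ |

If $(S_1,S_2)=(\mu_1,\mu_2)$, then $h\equiv0$. Every leave-one-out prediction is then correct, and every unsampled grid point is misclassified. The risk is at least $(1-2/n)(1-\zeta/4)\ge1-\zeta$. This happens with unconditional probability $\pi\,\mathbb P(\mathcal A)$, which proves (i).

**Proof of (ii).** Use $\lceil4/\pi\rceil$ blocks of coordinates. A positive example carries the image under $F$ of an independent uniform grid point in each block. A negative example of type $a$ carries $F(o_a)$ in every block. The candidates are the Gaussian kernels on the individual blocks, together with the constant kernel, which corresponds to the empty set of coordinates.

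The constant kernel is a majority vote. Its expected risk is at most $3/n$, and its leave-one-out error is positive on $\mathcal A$. Given $\mathcal A$, some block has $h\equiv0$ with probability at least $1-e^{-4}$. It remains to show that, with high probability, only such blocks have zero leave-one-out error.

Consider the four corners $\{\pm x_1\ge m/2,\ \pm x_2\ge m/2\}$ of $\Gamma$. In a given block and corner, the number of points sampled exactly once has mean $\Omega(n)$. It changes by at most $2$ when one example changes. By McDiarmid's inequality and a union bound, with probability $1-o(1)$ every corner of every block contains such a point.

Now suppose that a block has zero leave-one-out error. The numbers $\nu h(\bar x)$ and $h(x)$, $x\in\Gamma$, are integers. The table therefore gives $h(\bar x)\le0$, and $h\ge0$ at some point in each open quadrant around $\bar x$. An affine function with these properties vanishes identically. Since $e^{-2}(1-e^{-4})>1/8$, part (ii) follows. ∎

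### A.6 Proof of Proposition A.1

We need two lemmas about signed sums.

**Lemma A.3.** *Let $\phi_1,\dots,\phi_N\in\mathbb R^r$, $0<\tau\le1$ and $m\ge r$. Suppose that, whenever $\|\xi\|_\infty=1$, more than $m$ indices satisfy $|\langle\xi,\phi_j\rangle|>\tau$. Then $\beta(\phi)\le C_r(\tau\sqrt m)^{-r}$.*

**Lemma A.4.** *Let $v_1,\dots,v_N\in\mathbb R$ satisfy $\beta(v)\ge2^{-L}$. There is a set of at most $(2N+1)^L(2N^2+1)$ real numbers that comes within $1/N$ of every value of $\sum_j\sigma_jv_j$.*

**Normalization.** Write $s_i=\langle a_i,\sigma\rangle-\theta_i$. Raising the thresholds slightly, we may assume that no $s_i$ ever vanishes. Let $\mathbb Q$ be the law of $\sigma$ conditioned on the event in the proposition, so that $\mathbb Q\le\mathbb P/\rho$. The set
$$I_0=\{i\in S:\ \mathbb E_{\mathbb Q}[\sigma_i\operatorname{sgn}s_i]\ge\epsilon/2\}$$
has at least $\epsilon N/2$ elements. For $i\in I_0$, multiply $a_i$ and $\theta_i$ by a positive constant so that
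$$\mathbb Q(|s_i|<1)\le\epsilon/4\le\mathbb Q(|s_i|\le1).$$
Let $\chi(t)=\max(-1,\min(1,t))$. Since $|\operatorname{sgn}t-\chi(t)|\le\mathbf 1\{|t|<1\}$, we have
$$\mathbb E_{\mathbb Q}[\sigma_i\chi(s_i)]\ge\epsilon/4\qquad(i\in I_0).\tag{2}$$

**A low-rank approximation.** Put $\tau=N^{-\eta}$, $m=N^{4\eta}$ and $\alpha=\frac12(\epsilon/4)^{d+1}=N^{-o(1)}$. Call a tuple $(i_0,\dots,i_d)\in I_0^{d+1}$ *heavy* if
$$\mathbb Q(|s_{i_p}|\le1\text{ for all }p)\ge\alpha .$$
By Jensen's inequality, the average of this probability over all tuples is at least $2\alpha$. So at least an $\alpha$ fraction of the tuples are heavy.

For a heavy tuple, the same event has $\mathbb P$-probability at least $\rho\alpha\ge N^{-4-o(1)}$. This exceeds $C_{d+1}(\tau\sqrt m)^{-d-1}=O(N^{-5})$. By Lemma A.3, there is $\xi$ with $\|\xi\|_\infty=1$ such that at most $m$ entries of $\sum_p\xi_pa_{i_p}$ exceed $\tau$ in absolute value.

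By symmetry, at least an $\alpha/(d+1)$ fraction of all tuples are heavy and admit such a vector with $\xi_0=1$. We can therefore fix $i_1,\dots,i_d$ so that this holds for all $i_0$ in a set $I_1\subseteq I_0$ of size $N^{1-o(1)}$.

Set $\phi_j=(a_{i_1j},\dots,a_{i_dj})$. Then $\beta(\phi)\ge\rho\alpha$. For $i\in I_1$, take the corresponding $\xi$ and set
$$\psi_i=-(\xi_1,\dots,\xi_d),\qquad b_{ij}=a_{ij}-\langle\psi_i,\phi_j\rangle .$$
For each $i\in I_1$, all but at most $m$ indices $j$ have $|b_{ij}|\le\tau$. Since $a_{ij}\ge0$, this proves (b) on $I_1$.

**The diagonal is negative.** Let $J=\{i\in I_1:\langle\psi_i,\phi_i\rangle>-\epsilon/8\}$. We show that $|J|\le N^{1-\eta/4+o(1)}$. The proposition then holds with $I=I_1\setminus J$.

Write $\Phi=\sum_j\sigma_j\phi_j$ and
$$t_i(y)=\sum_{j\ne i}b_{ij}\sigma_j+\langle\psi_i,y\rangle-\theta_i ,$$
so that $s_i=t_i(\Phi)+b_{ii}\sigma_i$. For $i\in J$ we have $b_{ii}<\epsilon/8$, because $a_{ii}=0$. The function $\chi$ is odd, nondecreasing and 1-Lipschitz, so
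$$\sigma_i\chi(s_i)=\chi\big(\sigma_it_i(\Phi)+b_{ii}\big)\le\sigma_i\chi(t_i(\Phi))+\epsilon/8 .$$
Together with (2), this gives
$$\frac{\epsilon|J|}8\le\mathbb E_{\mathbb Q}\sum_{i\in J}\sigma_i\chi(t_i(\Phi)).\tag{3}$$

We bound the right side by two approximations. First, apply Lemma A.4 to each coordinate of $\Phi$, with $L=5\log_2N$. This gives a deterministic set $\mathcal Y\subset\mathbb R^d$ with $\log|\mathcal Y|=O(\log^2N)$ that comes within $1/N$ of every value of $\Phi$ in the sup norm. Replacing $\Phi$ by a nearest point of $\mathcal Y$ changes the sum in (3) by at most $d$.

Second, partition $[N]$ at random into $q=\lceil N^{1-\eta/2}\rceil$ blocks whose sizes differ by at most one. Two given indices share a block with probability at most $1/q$. We may thus fix a partition in which at most $Nm/q\le N^{1/2}$ indices $i\in J$ share a block with some $j\ne i$ having $|b_{ij}|>\tau$.

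Let $t_i'(y)$ be $t_i(y)$ with the terms $b_{ij}\sigma_j$ from the block of $i$ removed. Blocks have size at most $2N^{\eta/2}$. Replacing $t_i$ by $t_i'$ therefore changes the sum by at most $2N^{1/2}+2N^{1-\eta/2}$.

For a fixed $y\in\mathcal Y$ and a block $B$, the variables $t_i'(y)$, $i\in B\cap J$, are independent of the signs in $B$. By Hoeffding's inequality,
$$\mathbb P\Big(\sum_{i\in B\cap J}\sigma_i\chi(t_i'(y))>\sqrt{|B|}\log^2N\Big)\le e^{-(\log N)^4/2}.$$
The union of these events over all $B$ and $y$ has $\mathbb P$-probability at most $N^{-5}$, and hence $\mathbb Q$-probability at most $1/N$. Since $\sum_B\sqrt{|B|}\le\sqrt{qN}$, inequality (3) yields
$$\frac{\epsilon|J|}8\le d+2N^{1/2}+2N^{1-\eta/2}+\sqrt{qN}\log^2N+1=N^{1-\eta/4+o(1)}.$$
As $\epsilon=N^{-o(1)}$, the bound on $|J|$ follows. ∎

### A.7 Proof of Proposition A.2

For a finite set $\mathcal Z$ of vectors, consider the bases of its span that are contained in $\mathcal Z$. Let $R(\mathcal Z)$ be the ratio of the largest to the smallest absolute determinant of such a basis. This ratio does not depend on the coordinates, and we set it to $1$ in dimension zero.

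If $\mathcal Z'\subseteq\mathcal Z$, then $R(\mathcal Z')\le R(\mathcal Z)$. Indeed, all bases in $\mathcal Z'$ can be completed by one fixed list of vectors from $\mathcal Z$.

The next two lemmas bound this ratio from above and from below.

**Lemma A.5.** *Let $\phi_1,\dots,\phi_N\in\mathbb R^d$ have $\beta=\beta(\phi)\ge N^{-4}$. Let $\delta=N^{-o(1)}\le1$ and $n'=N^{1-o(1)}<N$. There are $s=O(1)$, a finite spanning set $\mathcal Z\subset\mathbb R^s$ and a linear map $g:\mathbb R^s\to\mathbb R^d$ such that*
$$R(\mathcal Z)\le\beta^{-1}N^{-s/2+o(1)}.$$
*Moreover, for all but $n'$ indices $j$, some $z_j\in\mathcal Z$ satisfies $\|\phi_j-gz_j\|_\infty\le(d+3)\delta$.*

**Lemma A.6.** *Let $\mathcal Z$ be a finite spanning subset of $\mathbb R^s$ on which some linear functional $\ell$ takes values in $[1,2]$. Suppose that, for each $z\in\mathcal Z$, some linear functional is negative at $z$ and nonnegative on $\mathcal Z\setminus\{z\}$. If $s\le2$, then $|\mathcal Z|\le2$. If $s\ge3$, then $|\mathcal Z|\le C_sR(\mathcal Z)^{1-2/s}$.*

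We may assume $\beta\ge N^{-4}$. Apply Lemma A.5 with $n'=\lfloor|I|/2\rfloor$ and $d(d+3)\delta=\epsilon/100$. Let $I'$ consist of the indices of $I$ for which $z_i$ exists, and put $\lambda_i(z)=\langle\psi_i,gz\rangle$. By (b) and (c), each $i\in I'$ satisfies
$$\lambda_i(z_i)\le-\epsilon/10,\qquad\lambda_i(z_j)\ge-\epsilon/50\ \text{ for all but at most }N^{4\eta}\text{ indices }j\in I'.$$

Join two distinct indices if the second inequality fails in either direction. The resulting graph has average degree at most $2N^{4\eta}$. By Turán's theorem, it has an independent set $I''$ of size at least $N^{1-4\eta-o(1)}$. The points $z_i$, $i\in I''$, are distinct and nonzero.

Fix a basis contained in $\mathcal Z$. By Cramer's rule, every nonzero coordinate of a point of $\mathcal Z$ has absolute value between $1/R(\mathcal Z)$ and $R(\mathcal Z)\le N^5$. Classify the points $z_i$, $i\in I''$, by the position, sign and dyadic size of their first nonzero coordinate. There are $O(\log N)$ classes. The largest class $\mathcal Z'$ has at least $N^{1-4\eta-o(1)}$ points, and some linear functional $\ell$ takes values in $[1,2]$ on it.

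For $z_i\in\mathcal Z'$, the functional $\lambda_i+\frac{\epsilon}{50}\ell$ is negative at $z_i$ and nonnegative on the rest of $\mathcal Z'$. So Lemma A.6 applies in the span of $\mathcal Z'$. The dimension $t$ of this span satisfies $3\le t\le s$, and
$$N^{(1-4\eta)t/(t-2)-o(1)}\le R(\mathcal Z')\le R(\mathcal Z)\le\beta^{-1}N^{-t/2+o(1)}.$$
By (1) and the bound $t/(t-2)\le3$, this gives $\beta\le N^{-4+12\eta+o(1)}$. ∎

### A.8 Proof of Lemma A.3

Let $u=\lfloor m/r\rfloor$. Choose $u$ disjoint bases in succession, each a maximal basis of the vectors not yet used. At every stage fewer than $m$ vectors have been used. So for each $\xi\ne0$, some unused vector has $|\langle\xi,\phi_j\rangle|>\tau\|\xi\|_\infty$. In particular, the unused vectors span $\mathbb R^r$.

Let $A_l$ be the matrix whose rows form the $l$-th basis. By maximality,
$$\|A_l\xi\|_\infty\ge(\tau/r)\|\xi\|_\infty .$$
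Put $H(y)=\prod_{p=1}^r|\cos y_p|^u$. The inequalities of Esseen and Hölder give
$$\beta(\phi)\le C_r\max_l\int_{[-1,1]^r}H(A_l\xi)\,d\xi .$$
For $y\in[-\tau/r,\tau/r]^r$ we have $\|A_l^{-1}y\|_\infty\le1$. The last integral is therefore at most $\int_{[-2,2]^r}H(A_l\xi+y)\,d\xi$.

Average this bound over $y$. The integral of $|\cos|^u$ over any interval of length at most $\pi$ is at most $\sqrt{2\pi/u}$. Hence
$$\beta(\phi)\le C_r4^r\Big(\frac r{2\tau}\sqrt{\frac{2\pi}u}\Big)^r,$$
and $u\ge m/(2r)$ gives the claim. ∎

### A.9 Proof of Lemma A.4

Let $J\subseteq[N]$ be maximal with the property that $|\sum_{j\in J}z_jv_j|>1$ for every nonzero $z\in\{-1,0,1\}^J$. Given the signs outside $J$, at most one sign pattern on $J$ puts the sum in a given interval of length $2$. Thus $|J|\le L$.

By maximality, each $v_k$ is within $1$ of a $\{-1,0,1\}$-combination of $(v_j)_{j\in J}$. Every signed sum is therefore within $N$ of a number $\sum_{j\in J}n_jv_j$ with integers $|n_j|\le N$. This gives at most $(2N+1)^L$ intervals of length $2N$. Place a grid of mesh $1/N$ in each. ∎

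### A.10 Proof of Lemma A.5

**A fine lattice.** Put $k=\sqrt N$, and let $v_j\in\mathbb Z^d$ be a nearest integer vector to $k\phi_j$. Append $N$ copies of each standard basis vector $e_1,\dots,e_d$ to the list $(v_j)$.

The signed sum of the new list equals $k\sum_j\sigma_j\phi_j$ plus an error. Each coordinate of the error is a signed sum of variance at most $2N$. By Hoeffding's inequality, the error has sup norm at most $k\log N$, except with probability at most $\beta/2$. So with probability at least $\beta/2$, the sum lies in a fixed cube containing $N^{d/2+o(1)}$ integer points. Some value thus has probability at least $\beta N^{-d/2-o(1)}$.

The inverse theorem provides $r=O(1)$, a box $\mathcal B\subset\mathbb Z^r$ and a linear map $G$, with
$$|\mathcal B|\le\beta^{-1}N^{(d-r)/2+o(1)}.\tag{4}$$
For all but $n'$ indices, $v_j=Gx_j$ with $x_j\in\mathcal B$. Since $n'<N$, we also have $e_p=Gy_p$ with $y_p\in\mathcal B$ for every $p\in[d]$. The $y_p$ are linearly independent.

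**A coarse lattice.** Let $Y$ be the span of the $y_p$, and write $\mathbb Z^r=\Lambda_1\oplus(Y\cap\mathbb Z^r)$. With $h=\delta k=N^{1/2-o(1)}$, define
$$\Lambda=\Lambda_1\oplus\mathbb Zhy_1\oplus\dots\oplus\mathbb Zhy_d .$$
This lattice has covolume at least $h^d$. Each $x\in\mathcal B$ has a rounding $x'\in\Lambda$ such that $x'-x$ is a combination of the $hy_p$ with coefficients in $[-1,1]$.

**Removing the short directions.** Choose a maximal basis of $\mathbb R^r$ from $\mathcal B\cup\{hy_1,\dots,hy_d\}$. It consists of the vectors $hy_p$ for $p$ in some set $T$, together with $s=r-|T|$ points $u_1,\dots,u_s\in\mathcal B$. Because $y_p\in\mathcal B$, its absolute determinant satisfies
$$D\le r!\,h^{|T|}|\mathcal B| .$$
In this basis, every rounded point $x'$ has coordinates of absolute value at most $d+1$.

Let $\Pi:\mathbb R^r\to\mathbb R^s$ return the coordinates along $u_1,\dots,u_s$, and set
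$$\mathcal Z=\Pi\big(\{x':x\in\mathcal B\}\cup\{hy_1,\dots,hy_d\}\big).$$
This set spans $\mathbb R^s$, and its determinants are $O(1)$. For any $w_1,\dots,w_s\in\Lambda$,
$$D\,|\det(\Pi w_1,\dots,\Pi w_s)|=\big|\det\big(w_1,\dots,w_s,(hy_p)_{p\in T}\big)\big| .$$
The right side is either zero or at least $h^d$. By (4),
$$R(\mathcal Z)=O(Dh^{-d})=O\big(h^{|T|-d}|\mathcal B|\big)\le\beta^{-1}N^{-s/2+o(1)} .$$

Finally, let $z_j=\Pi x_j'$ and $gz=k^{-1}G\sum_lz_lu_l$. The difference $x_j-\sum_l(z_j)_lu_l$ is a combination of the $hy_p$ with coefficients of absolute value at most $d+2$. Since $k^{-1}G(hy_p)=\delta e_p$, we obtain
$$\|\phi_j-gz_j\|_\infty\le1/k+(d+2)\delta\le(d+3)\delta .\qquad∎$$

### A.11 Proof of Lemma A.6

The points $z/\ell(z)$ are distinct, and each is a vertex of their convex hull $\mathcal P$. This polytope has dimension $s-1$, which settles the case $s\le2$.

Let $s\ge3$, and normalize volume so that $\mathcal P$ has volume one. Consider the simplices spanned by vertices of $\mathcal P$, and let $\Delta$ be a largest one. All vertices have barycentric coordinates in $[-1,1]$ with respect to $\Delta$, so its volume is at least some $c_s>0$. Simplex volumes are proportional to $|\det(z_1,\dots,z_s)|/\prod_i\ell(z_i)$. Hence every nondegenerate simplex has volume at least $2^{-s}c_s/R(\mathcal Z)$.

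Let $v$ be a vertex of $\mathcal P$ that is not a vertex of $\Delta$. The hull of the other vertices is full-dimensional and does not contain $v$, so $v$ violates one of its facet inequalities. There is thus an affine function $f_v$ with $f_v(v)=1$ that is nonpositive at all other vertices and vanishes at $s-1$ affinely independent ones.

These $s-1$ vertices and $v$ span a nondegenerate simplex. The cap $\mathcal P\cap\{f_v>\frac12\}$ contains the interior of its half-size copy at $v$. The cap therefore has volume at least
$$t=2^{1-2s}c_s/R(\mathcal Z).$$

Every convex representation of a point in this cap gives $v$ weight greater than $\frac12$. The caps of different vertices are therefore disjoint. Shrink each cap to volume exactly $t$. The cap bound in dimension $s-1$ gives
$$(|\mathcal Z|-s)\,t\le C_{s-1}\,t^{2/s},$$
and hence $|\mathcal Z|=O_s\big(R(\mathcal Z)^{1-2/s}\big)$. ∎
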